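# Differential Privacy in Wide Networks: How Much Data DP-SGD Needs to Learn Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained with differentially private stochastic gradient descent (DP-SGD) often learn poor features, and it is disputed whether larger models help or hurt. We identify a threshold that holds for smooth architectures of fixed depth, including multilayer perceptrons, convolutional networks and transformers. With $n$ examples, privacy parameter $\epsilon$ and width $m$, feature learning starts at $n\epsilon=m^{1/2\pm o(1)}$. Under two conditions on the untrained network, we show that: 1) below the threshold, whatever the labels and the loss, the trained network is essentially a linear model on polynomially many label-independent features; 2) above it, private training reproduces any fixed number of non-private feature-learning steps; and 3) there is a single-index task that a narrow network learns privately and a wide network learns non-privately, while the wide private network does almost no better than predicting zero. We also prove lower bounds for minority groups in two-layer ReLU networks and for private learning after public pretraining.

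## 1 Introduction

DP-SGD (Abadi et al., 2016) clips the gradient of each example and adds Gaussian noise to the sum. Its side effects are well documented. *1) Poor features:* linear models on handcrafted features can beat privately trained deep networks (Tramèr and Boneh, 2021). *2) Disparate impact:* small groups lose the most accuracy (Bagdasaryan et al., 2019). *3) Reliance on public data:* the best results use pretrained networks (De et al., 2022).

Xu and Chen (2026) trace such effects to a feature-to-noise ratio. They study a two-layer ReLU network on data built from four orthogonal features, and leave transformers and other large architectures open. For large networks, even the direction of the effect is disputed. The norm of the noise grows as the square root of the parameter count, which suggests that size hurts. Yet Bombari and Mondelli (2025) prove that size is harmless for random features, and ask how the two views can be reconciled. We therefore ask:

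> *How much data does DP-SGD need before a network of a given size can learn features?*

Our contributions are as follows.

**A threshold for general architectures.** If $n\epsilon\le m^{1/2-\kappa}$, the trained network lies, up to an arbitrarily small inverse-polynomial error, in a linear space of polynomial dimension that does not depend on the labels (Theorem 3.4). This allows polynomially many steps, minibatches, momentum, weight decay and any loss. If $n\epsilon\ge m^{1/2+\kappa}$, private training follows non-private feature learning for any fixed number of steps (Theorem 3.5). For a deep network with $\Theta(m^2)$ parameters, the threshold is the *fourth* root of the parameter count.

**Consequences for test loss.** Below the threshold, these networks cannot learn even a single tanh neuron to vanishing error (Theorem 3.6). The exponent $1/2$ is sharp, and widening alone can turn an accurate private learner into a trivial one (Theorem 3.7 and Corollary 3.8). In a two-layer ReLU network the threshold applies to each group separately (Theorem 4.1). The obstruction also survives pretraining on a shifted feature (Proposition 4.2).

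### 1.1 Related work

**Private learning and model size.** Worst-case private convex optimization costs the square root of the dimension (Bassily et al., 2014). Generalized linear models and random features avoid this cost (Song et al., 2021; Bombari and Mondelli, 2025), but do not learn features. Ding et al. (2025), Zhang et al. (2026) and Xu and Chen (2026) analyze two-layer networks on signal-plus-noise data. Wang, Bu and Zhang (2026) study hyperparameter transfer across widths and show that the usual maximal update rules fail under privacy noise. We know of no earlier proof of a width threshold for private feature learning in general architectures.

**Wide networks.** Our architectures are a smooth version of Yang's (2020) tensor programs. The closest technique is the neural tangent hierarchy of Huang and Yau (2020). They expand noiseless gradient flow on fully connected networks to any order, using entrywise bounds valid up to time $m^{1/2-\kappa}$. Golikov and Yang (2022) prove related moment bounds for tensor programs. Our expansion is centered on a moving noise trajectory and is uniform over all ways of weighting the gradients. The passage from dimension to test loss follows Yehudai and Shamir (2019) and Kamath et al. (2020). The two-stage schedule in Theorem 3.7 follows Ba et al. (2022) and Damian et al. (2022).

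### 1.2 Notation

For $v\in\mathbb R^m$, let $\bar v=\frac1m\sum_jv_j$. We write $\odot$ for the entrywise product, $\|\cdot\|$ for the Euclidean, Frobenius or $L^2$ norm, and $\|\cdot\|_{\rm op}$ for the operator norm. A function is *smooth* if it is $C^\infty$ and it and each of its derivatives grow at most polynomially. The orthonormal Hermite polynomials are $H_r$, and $\hat g_r=\mathbb E[g(z)H_r(z)]$ for $z\sim\mathcal N(0,1)$.

Limits are taken as $m\to\infty$. The architecture and the constants $B\ge2$, $A\ge1$ and $\kappa\in(0,1)$ are fixed.

## 2 Model

**Data distribution.** The training set is $(x_i,y_i)_{i\le n}$. The network sees an input $x$ through a fixed number of patches $x^{(1)},\dots,x^{(P)}\in\mathbb R^{d'}$. These are arbitrary measurable functions of $x$, and $d'$ is unrestricted. An input is *regular* if all its patches have norm at most $\log m$.

**Learner model.** The parameter $\theta=(\theta^1,\dots,\theta^L)$ consists of blocks. Each is a vector $b\in\mathbb R^m$, an input matrix $U\in\mathbb R^{m\times d'}$, or a hidden matrix $W\in\mathbb R^{m\times m}$.

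**Definition 2.1 (Program).** A program is a finite sequence of vectors in $\mathbb R^m$, each of one of these types:

1. $b$, $\;Ux^{(p)}$, or $\langle x^{(p)},x^{(p')}\rangle\mathbf 1$;
2. $m^{-1/2}Wv$, $\;m^{-1/2}W^\top v$, or $\bar v\mathbf 1$, for an earlier vector $v$;
3. $\phi(v_1,\dots,v_r)$, for earlier vectors and a fixed smooth $\phi$ applied entrywise.

An architecture is a fixed program. If $v$ is its last vector, put $F(\theta,x)=\bar v$. The prediction is $f=\Lambda F$, for an output scale $\Lambda$. We write $V=m\nabla_\theta F$.

**Remark 2.2.** Blocks may be reused, so convolutions and residual connections are allowed. So are tanh, softplus, GELU and SiLU, and layer normalization with a positive stabilizing constant. Softmax attention with fixed head dimension $k$ is entrywise if each token is stored as $k$ vectors whose $j$th entries form head $j$.

**Training objective.** The optimizer may store block $\ell$ as $\theta^\ell/\lambda_\ell$, where we normalize $\lambda_\ell\le1$. For a frozen block we put $\lambda_\ell=0$. The gradient of any loss is then a scalar multiple of $\lambda V=(\lambda_\ell V^\ell)_\ell$. The choices of $\lambda$ and $\Lambda$ cover the standard, neural tangent and maximal update parametrizations.

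**Differential privacy and training algorithm.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal M(S)\in E]\le e^\epsilon\,\mathbb P[\mathcal M(S')\in E]+\delta$ for every event $E$, whenever $S$ and $S'$ differ by adding or removing one example.

The batch $S_s$ includes each example independently with probability $q$. With $\operatorname{clip}(v)=v/\max\{1,\|v\|\}$, DP-SGD runs for $T$ steps:
$$
\tilde g_s=\sum_{i\in S_s}\operatorname{clip}\big(\chi_{s,i}\,\lambda V(\theta_s,x_i)\big)+\sigma Z_s,
\qquad
\theta_t^\ell=\beta_t^\ell\theta_0^\ell-\sum_{s<t}\eta^\ell_{t,s}\,\tilde g_s^\ell. \tag{1}
$$
The $Z_s$ are independent standard Gaussians. The scalar $\chi_{s,i}$ is the loss derivative in units of the clipping threshold. Our lower bounds allow it to depend arbitrarily on the data and the past.

The coefficients $\beta$ and $\eta$ are deterministic. They express layerwise learning-rate schedules, momentum, weight decay and iterate averaging. The entries of $\theta_0$ are independent Gaussians, identically distributed within each block and centered in the matrices. Variance zero is allowed.

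A run is *calibrated for* $(\epsilon,\delta)$ if $(\tilde g_s)$ is $(\epsilon,\delta)$-DP when the clipped gradients are replaced by arbitrary vectors of norm at most one. This is what privacy accountants certify. Put
$$\mu=q\sqrt T/\sigma .$$
If $qT\ge1$ and $\delta\le\min\{\epsilon,1/8\}$, calibration forces $\mu=O(\epsilon)$ (Lemma B.1). Conversely, a full-batch run is $\mu$-Gaussian DP (Dong et al., 2022), and so is calibrated for $\epsilon=\mu^2/2+\mu\sqrt{2\log(1/\delta)}$. Thus, for bounded $\epsilon$ and inverse-polynomial $\delta$, the best available $\mu$ equals $\epsilon$ up to a logarithmic factor.

## 3 Feature learning and test loss analysis

### 3.1 Preliminary

Deleting the gradients from (1) gives the *noise network*
$$\xi_t^\ell=\beta_t^\ell\theta_0^\ell-\sigma\sum_{s<t}\eta^\ell_{t,s}Z_s^\ell .$$
It is Gaussian and independent of the data.

**Condition 3.1.**

1. $n,T,|\Lambda|\le m^B$, and $qn\ge1$, $qT\ge1$.
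2. Every entry of every $\xi_t$ has second moment at most $B$.

The second item keeps initialization and noise at or below the usual fan-in scale. It allows the noise to erase the initialization completely.

**Definition 3.2.** The *effective width* and the *feature-to-noise ratio* are
$$m_{\rm eff}=\min_{t\le T,\;i\le n}\|\lambda V(\xi_t,x_i)\|^2,\qquad \mathcal F=\frac{n\mu}{\sqrt{m_{\rm eff}}}.$$

We borrow the second name from Xu and Chen, although the quantity differs from theirs.

**Assumption 3.3 (Non-degenerate width).** For every $\tau>0$, $\;\mathbb P[m_{\rm eff}\ge m^{1-\tau}]\to1$.

This concerns only an untrained random network. For example, let $F=\overline{a\odot h}$, where the readout $a$ has $\lambda_a=1$ and is not used in $h$. Then $m_{\rm eff}\ge\min\|h\|^2$.

Suppose further that $h=\phi(m^{-1/2}Wv+b)$ for an activation from Remark 2.2, that $W$ and $b$ are not used in $v$, and that $b$ is centered with variance at least $1/B$ in each $\xi_t$. Given $v$, the pre-activations are i.i.d. centered Gaussians of variance at least $1/B$. Hence $\|h\|^2=\Omega(m)$ with probability $1-e^{-\Omega(m)}$, and the assumption follows by a union bound. The same holds if $h$ is the layer normalization of $v+b$.

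### 3.2 The feature learning threshold

**Theorem 3.4 (Below the threshold).** There is a constant $D$, depending only on the architecture and on $A,B,\kappa$, with the following property. Assume Condition 3.1, let the training inputs be regular, and let $m$ be large.

Then there are a set $\mathcal G$ of inputs and a linear space $\mathcal H$ of bounded functions on $\mathcal G$, with $\dim\mathcal H\le m^D$. Both are determined by the training inputs, the batches and $(\xi_t)$, and they satisfy:

1. $\mathbb P[x\in\mathcal G]\ge1-m^{-A}$ for every regular $x$.
2. If $\mathcal F\le m^{-\kappa}$, then simultaneously for all choices of $(\chi_{s,i})$, and hence for all labels and losses,
$$\min_{\tilde f\in\mathcal H}\ \sup_{x\in\mathcal G}|f(\theta_T,x)-\tilde f(x)|\le m^{-A}.$$
Moreover, every program vector satisfies $\|v(\theta_T,x)-v(\xi_T,x)\|_\infty\le m^{-\kappa/4}$ on $\mathcal G$.

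The last assertion says that no neuron responds appreciably to the data. By itself this would not limit learning, because a large output scale can amplify small changes. The approximation by $\mathcal H$ accounts for all such amplification.

For the converse, take $\Lambda=\lambda_\ell=1$ and consider non-private gradient descent,
$$\theta^\circ_{t+1}=\theta^\circ_t-\frac\eta n\sum_{i=1}^n\mathcal L'\big(F(\theta^\circ_t,x_i),y_i\big)\,V(\theta^\circ_t,x_i). \tag{2}$$
This is the maximal update scaling, under which Yang and Hu (2021) obtain feature learning at infinite width. Its private version starts at the same point, clips each summand to norm $C$, and adds $C\sigma Z_t$ to the sum.

**Theorem 3.5 (Above the threshold).** Fix $T$, $\eta$ and a smooth function $\mathcal L'$. Let the initial entries have second moments at most $B$. Take any dataset of $n\le m^B$ regular inputs with $|y_i|\le B$, and set $C=m^{(1+\kappa)/2}$.

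If $n\mu\ge m^{1/2+\kappa}$ and $m$ is large, then for every regular $x$, with probability at least $1-m^{-A}$, every program vector satisfies
$$m^{-1/2}\,\|v(\theta_T,x)-v(\theta_T^\circ,x)\|\le m^{-\kappa/4}.$$
In particular, the two predictions differ by at most $m^{-\kappa/4}$.

The proofs are in Appendices B.2 and B.3.

### 3.3 Test loss analysis

In the *single-index task*, $x\sim\mathcal N(0,I_d)$ and $y=g(\langle u,x\rangle)$. The link $g$ is fixed and bounded, and $u$ is uniform on the unit sphere. The test loss is $\mathcal L_{\mathcal D}=\mathbb E_x(f(\theta_T,x)-y)^2$.

We assume $d\ge m^{1/B}$ and $n\le m^B$. The patch maps and the schedule may depend on $g$ but not on $u$. Inputs must be regular with probability $1-o(1/n)$, as they are for the patch $x/\sqrt d$.

**Theorem 3.6.** There is an integer $k$, depending only on the architecture and on $B,\kappa$, such that the following holds. Under Condition 3.1 and Assumption 3.3, if $n\mu\le m^{1/2-\kappa}$, then with probability $1-o(1)$,
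$$\mathcal L_{\mathcal D}\ge\sum_{r\ge k}\hat g_r^2-o(1).$$

The sum is positive whenever $g$ is not almost everywhere constant, since a bounded polynomial is constant.

**Theorem 3.7.** Let $\hat g_1\ne0$ and $\alpha>0$, and consider the two-layer network
$$f=\overline{a\odot\tanh(Ux/\sqrt d+b)}. \tag{3}$$
If $n/d\to\infty$ and $n\mu/(d\sqrt m)\to\infty$, then a full-batch run of $T(g,\alpha)$ steps has $\mathcal L_{\mathcal D}\le\alpha$ with probability $1-o(1)$. This run satisfies Condition 3.1 and Assumption 3.3. Without noise, $n/d\to\infty$ suffices.

The proofs are in Appendices B.4 and B.5.

**Corollary 3.8 (Phase transition).** Fix $\alpha,\kappa\in(0,1/4)$ and $B\ge2/\kappa$. Let $d=\lceil m^{\kappa/2}\rceil$ and $(\epsilon,\delta)=(1,m^{-2})$. For a sufficiently large constant $\omega$, network (3) behaves as follows on the link $g(z)=\sin(\omega z)$, with probability $1-o(1)$.

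| Examples | Training | Width | Test loss |
|---|---|---|---|
| $m^\kappa\le n\le m^{1/2-\kappa}$ | a suitable non-private run | $m$ | $\le\alpha$ |
| $m^\kappa\le n\le m^{1/2-\kappa}$ | a suitable calibrated run | $d$ | $\le\alpha$ |
| $m^\kappa\le n\le m^{1/2-\kappa}$ | any calibrated run satisfying 3.1 and 3.3 | $m$ | $\ge\frac12-\alpha$ |
| $n=\lceil m^{1/2+\kappa}\rceil$ | a suitable calibrated run | $m$ | $\le\alpha$ |

For comparison, predicting zero has loss below $1/2$.

*Proof.* We have $\|g\|^2=(1-e^{-2\omega^2})/2$. Also $\hat g_r^2=e^{-\omega^2}\omega^{2r}/r!$ for odd $r$, and $\hat g_r=0$ for even $r$. Calibration gives $\mu=O(1)$, so Theorem 3.6 applies with $\kappa/2$. Its $k$ does not depend on $g$, and $\sum_{r\ge k}\hat g_r^2\to1/2$ as $\omega\to\infty$. This gives the third row. The others follow from Theorem 3.7, with $\mu=\Theta(1/\sqrt{\log m})$ for the private runs. ∎

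## 4 Understanding DP-SGD impacts

### 4.1 Interpretation of poor features

Privacy limits the total displacement caused by the data to about $n\epsilon$ noise standard deviations. Backpropagation spreads this displacement over all $m$ neurons, so each moves by a relative amount of about $n\epsilon/\sqrt m$.

A linear model can add up many such small changes, which explains why size is harmless for random features. Feature learning needs the changes themselves to be substantial. In the regime $m\ge(n\epsilon)^{2+\kappa}$, DP-SGD therefore gains nothing over the best linear model on polynomially many label-independent features. This is a formal version of the finding of Tramèr and Boneh.

### 4.2 Interpretation of disparate impact

Consider the one-patch form of the network of Xu and Chen:
$$f(x)=\frac1m\sum_{j=1}^ma_j\operatorname{ReLU}(\langle w_j,x\rangle),\qquad a_j\in\{\pm1\}\text{ fixed},\qquad \operatorname{ReLU}'(0)=1 .$$
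Group $\nu\in\{\text{maj},\text{min}\}$ has $n_\nu$ examples. Its inputs are standard Gaussian on a $d$-dimensional subspace $E_\nu$, and the two subspaces are orthogonal. Its labels are $\operatorname{ReLU}(\langle u_\nu,x\rangle)$ for a unit vector $u_\nu\in E_\nu$. The groups thus differ only in size.

**Theorem 4.1.** Let $m^{1/B}\le d\le n_\nu$ and $n,T\le m^B$.

1. Suppose $q=1$ or $q\min\{T,n_\nu\}\ge\log^2m$. If $n_\nu\mu\le\sqrt{md}/50$, then any run of (1) has squared test loss at least $c(B)>0$ on group $\nu$, with probability $1-o(1)$. This remains true if the output weights are refitted arbitrarily.
2. With all $a_j=1$, one full-batch step on a reweighted squared loss gives test loss $o(1)$, in probability, on every group with $n_\nu/d\to\infty$ and $n_\nu\mu/(d\sqrt m\log m)\to\infty$. Without noise, the first requirement suffices.

The proof, in Appendix B.6, needs neither Condition 3.1(2) nor Assumption 3.3.

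Take $\mu=1$, $n_{\rm maj}\gg d\sqrt m\log m$ and $d\ll n_{\rm min}\ll\sqrt{md}$. Non-private training learns both groups, and private training can learn the majority. No reweighting, clipping threshold or schedule lets it learn the minority to vanishing error.

### 4.3 Public pretraining and private finetuning

Following Xu and Chen, we measure distribution shift by an angle. Let $u=\cos\vartheta\,u_0+\sin\vartheta\,w$, where the unit vector $u_0$ is public and $w$ is a uniform unit vector orthogonal to it. The patches may depend arbitrarily on $u_0$. For example, they may include the outputs of a frozen pretrained encoder along with the raw input.

**Proposition 4.2.** Under the remaining hypotheses of Theorem 3.6, with probability $1-o(1)$,
$$\mathcal L_{\mathcal D}\ge\sum_r\hat g_r^2\;\mathbb P\big[\operatorname{Bin}(r,\sin^2\vartheta)\ge k\big]-o(1).$$

For non-constant $g$, this bound increases with $\vartheta\in[0,\pi/2]$ and is positive for every fixed $\vartheta>0$. The proof is in Appendix B.4.

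## 5 Solutions for improving the feature-to-noise ratio

Since $n\mu=O(n\epsilon)$, changing the batch size or the number of steps cannot remove the obstruction. At a fixed privacy budget, one must increase $n$ or reduce $m_{\rm eff}$. The second row of Corollary 3.8 shows that narrowing can restore learning on the same data. Freezing most neurons also reduces $m_{\rm eff}$, which offers an explanation for the gains that Xu and Chen report from freezing.

## 6 Conclusions and future works

For smooth networks of fixed depth, the data requirement for feature learning with DP-SGD scales as the square root of the width. Below this scale, training stays near a label-independent linear space of polynomial dimension. Above it, private and non-private training produce the same features over any fixed number of steps.

The results are asymptotic and concern scalar outputs and a fixed number of patches. The general lower bound does not cover deep ReLU networks, adaptive optimizers such as Adam, or runs that violate Condition 3.1 or Assumption 3.3. These cases, and a converse for growing $T$, remain open. We have not studied adversarial robustness.

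## Appendix A. Overview of challenges and proof sketch

**Challenge 1: the weights travel far.** As Xu and Chen note, privacy noise prevents linearization at initialization. We expand around $\xi_t$, from which the weights stay within distance about $n\mu$.

**Challenge 2: a norm bound is not enough.** A displacement of that size could create a feature if it were concentrated on one neuron. We rule this out by proving that every vector computed by a program at Gaussian weights has small entries (Lemma B.3).

**Challenge 3: long adaptive training.** We regard the clipped loss derivatives as arbitrary coefficients of small total mass. We then use induction on the order of Picard iteration, so the programs in the expansion have bounded length however large $T$ is. The labels enter only through their coefficients (Proposition B.5).

## Appendix B. Proof

### B.1 Preliminaries

**Lemma B.1 (Calibration).** If $qT\ge1$ and $\delta\le\min\{\epsilon,1/8\}$, every calibrated run has $\mu=O(\epsilon)$.

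*Proof.* Let all examples contribute zero, and add one that always contributes the first basis vector. Sum the first coordinates of the $\tilde g_s$ and divide by $\sigma\sqrt T$. The result is $Z\sim\mathcal N(0,1)$ without the new example, and $Z+\mu N/(qT)$ with it, where $N\sim\operatorname{Bin}(T,q)$.

With probability at least $1/2$, $N\ge\lfloor qT\rfloor\ge qT/2$. Privacy therefore gives, for every $t$,
$$\tfrac12\mathbb P[Z>t]+\tfrac12\mathbb P[Z>t-\mu/2]\le e^\epsilon\,\mathbb P[Z>t]+\delta .$$
At $t=\mu/2$ this yields $\mu^2\le8(\epsilon+\log8)$. That settles $\epsilon\ge1$, and gives $\mu\le5$ otherwise. For $\epsilon\le1$, taking $t=0$ gives $\mathbb P[0<Z<\mu/2]\le4\epsilon$. The left side is $\Omega(\mu)$ when $\mu\le5$. ∎

**Backpropagation.** Append to the program the vectors $m\,\partial F/\partial v$. The chain rule computes them from $\mathbf 1$ by the operations of Definition 2.1. From now on, "program vector" includes them.

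Each block of $V$ is a sum of boundedly many terms of the form $v'$, $\;v'x^{(p)\top}$ or $m^{-1/2}v'v''^\top$, where $v',v''$ are program vectors. These terms act through program operations:
$$
m^{-1/2}\big(m^{-1/2}v'v''^\top\big)v=v'\odot\big(\overline{v''\odot v}\,\mathbf 1\big),
\qquad
\big(v'x^{(p)\top}\big)x'^{(p')}=v'\odot\big(\langle x^{(p)},x'^{(p')}\rangle\mathbf 1\big). \tag{4}
$$

Let $M(\theta,x)$ be the largest of the patch norms, the sup norms of the program vectors, and the numbers $\|W\|_{\rm op}/\sqrt m$.

**Lemma B.2 (Stability).** There is a constant $C_0\ge2$ such that, for every $M\ge2$:

(a) If $M(\theta,x)\le M$ and $M(\theta',x)\le M$, then each program vector, and also $V$, changes by at most $M^{C_0}\|\theta-\theta'\|$ between $\theta$ and $\theta'$.

(b) If $M(\theta,x)\le M$ and $\|\theta-\theta'\|\le(2M)^{-C_0}$, then $M(\theta',x)\le2M$.

*Proof.* For (a), use induction along the program. Type 1 is immediate, and averaging is a contraction. For a matrix step,
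$$m^{-1/2}\|Wv-W'v'\|\le M\|W-W'\|+M\|v-v'\|.$$
A smooth $\phi$ is $M^{O(1)}$-Lipschitz on $[-M,M]^r$. The bound for $V$ follows from its form, since program vectors have norm at most $M\sqrt m$.

For (b), suppose $M(\cdot,x)$ reaches $2M$ on the segment from $\theta$ to $\theta'$. At that point, (a) with $2M$ shows that each program vector has changed by at most $1$. So has each $\|W\|_{\rm op}/\sqrt m$. This gives $2M\le M+1$, a contradiction. ∎

Write $X\prec a$ if $(\mathbb E|X|^r)^{1/r}\le C_{r,\tau}m^\tau a$ for all $r\ge2$ and $\tau>0$, uniformly over any indices of $X$. This relation is preserved by products (Hölder), by averages (Minkowski), and by maxima of polynomially many terms. By Markov's inequality it implies $\mathbb P[|X|>m^\tau a]\le m^{-A}$ for any fixed $\tau,A$ and large $m$.

We use two standard facts. First, an $m\times m$ matrix of i.i.d. standard Gaussians has operator norm $\prec\sqrt m$. Second, for standard Gaussian $Z$ in any dimension, smooth $\varphi$ and $r\ge2$,
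$$\mathbb E|\varphi(Z)-\mathbb E\varphi(Z)|^r\le C_r\,\mathbb E\|\nabla\varphi(Z)\|^r, \tag{5}$$
where $C_r$ depends only on $r$ (Pisier, 1986).

Let $Z$ collect the standard Gaussians that generate the initialization and the noise. Under Condition 3.1(2), each map $Z\mapsto\xi_t$ is affine and $\sqrt B$-Lipschitz. A permutation $\Pi$ of the neurons acts on $Z$ by permuting vector blocks, rows of input matrices, and both rows and columns of hidden matrices. This preserves the law of $Z$.

Call a smooth vector $v(Z)$ *tame* if $v(\Pi Z)=\Pi v(Z)$ for all $\Pi$, $\|v\|_\infty\prec1$, and its Jacobian satisfies $\|\mathrm Dv\|_{\rm op}\prec1$.

**Lemma B.3 (Small entries).** Assume Condition 3.1(2). Vectors of type 1 built from any $\xi_t$ and regular inputs are tame. Tameness is preserved by operations of types 2 and 3, with matrices from any $\xi_t$. It is also preserved by averaging any number of uniformly tame vectors.

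*Proof.* Type 1 follows from Gaussian tail bounds. Type 3 follows from the chain rule and polynomial growth. Both kinds of averaging follow from the triangle inequality.

It remains to treat $v'=m^{-1/2}Wv$, as the transpose is identical. This vector is equivariant. It satisfies $\|v'\|\prec\sqrt m$ and
$$\|\mathrm Dv'\|_{\rm op}\le\sqrt B\,\|v\|_\infty+m^{-1/2}\|W\|_{\rm op}\|\mathrm Dv\|_{\rm op}\prec1 .$$
By (5), $v'_j-\mathbb Ev'_j\prec1$. By equivariance, all entries have the same law, so $|\mathbb Ev_j'|^2\le\mathbb E\|v'\|^2/m\prec1$. Taking the maximum over $j$ finishes the proof. ∎

### B.2 Proof of Theorem 3.4

Put $\rho=m^{-\kappa/2}$. Sections B.2.1 and B.2.2 are deterministic: the regular training inputs and the realization of $(\xi_t)$ are arbitrary.

#### B.2.1 Expansions

A *template* is a program in which every occurrence of a block has a free time index, and every occurrence of a patch has a free input index. An *instance* takes each block from some $\xi_t$ and each patch from one of $x_1,\dots,x_n,x$. Its last vector is a function $\psi(x)$ of the test input.

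For a fixed finite set $\mathcal T$ of templates, let $\Psi(\mathcal T)$ be the set of instances. It has $m^{O(1)}$ elements and involves no labels. Define
$$\mathcal G(\mathcal T,\tau)=\{x\text{ regular}:\ \|\psi(x)\|_\infty\le m^\tau\text{ for all }\psi\in\Psi(\mathcal T)\}$$
if all hidden matrices of all $\xi_t$ have operator norm at most $m^{1/2+\tau}$. Otherwise let $\mathcal G(\mathcal T,\tau)$ be empty.

A family of functions $x\mapsto v(x)\in\mathbb R^m$ is *expandable* if for every $A$ there are $\mathcal T,\tau,C$ such that, for large $m$, each member can be written as
$$
v=\psi_0+\sum_{\psi\in\Psi(\mathcal T)}\alpha_\psi\psi+e,
\qquad
\sum_\psi|\alpha_\psi|\le C\rho,
\qquad
\sup_{x\in\mathcal G(\mathcal T,\tau)}\|e(x)\|_\infty\le m^{-A}. \tag{6}
$$
Here $\psi_0\in\Psi(\mathcal T)$ is the *leading term*, and the $\alpha_\psi$ do not depend on $x$. The choices of $\mathcal T,\tau,C$ and the lower bound on $m$ must be uniform over members, training inputs and noise.

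Enlarging $\mathcal T$ or decreasing $\tau$ shrinks $\mathcal G$. Hence finitely many expansions can always be given a common $\mathcal T$ and $\tau$.

**Lemma B.4.**

(a) Expandability is preserved by operations of types 2 and 3, with matrices from any $\xi_t$. The new leading term is the same operation applied to the old leading terms.

(b) If $v_0,v_1,\dots$ belong to an expandable family and $\sum_k|c_k|=O(\rho)$, then the vectors $v_0+\sum_kc_kv_k$ are expandable, with the leading term of $v_0$.

*Proof.* Part (b) follows by adding the expansions. Operations of type 2 are linear and map instances to instances of a longer template. On $\mathcal G$ they multiply the sup norm of the error by at most $m^{1/2+\tau}\le m$, so it suffices to start from accuracy $m^{-A-1}$.

For $\phi(v_1,\dots,v_r)$, choose a constant $J$ with $\rho^{J/2}\le m^{-A-2}$. Expand each argument to accuracy $m^{-A-2}$ as $v_k=\psi_k+\Delta_k+e_k$, where $\Delta_k$ is the sum in (6). Decrease $\tau$ so that, for large $m$:

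- $\|\Delta_k\|_\infty\le C\rho m^\tau\le\sqrt\rho$ on $\mathcal G$;
- all derivatives of $\phi$ of order at most $J$ are bounded by $m$ on $[-2m^\tau,2m^\tau]^r$.

Dropping the $e_k$ costs $O(m^{-A-1})$. Taylor's theorem then gives, entrywise on $\mathcal G$,
$$\phi(v_1,\dots,v_r)=\sum_{|\beta|<J}\frac1{\beta!}\,\partial^\beta\phi(\psi_1,\dots,\psi_r)\odot\Delta^{\beta}+O(m^{-A-1}).$$
Multiply out each $\Delta^\beta$. Every resulting product is an instance of one of finitely many templates. The coefficients arising from a given $\beta\ne0$ have total absolute value at most $(C\rho)^{|\beta|}$. This is an expansion of the form (6). ∎

#### B.2.2 Controlled trajectories

A *control* is an array of real numbers with $\sum_{s<t}\sum_i|c^\ell_{t,s,i}|\le\rho$ for all $t$ and $\ell$. It determines a trajectory by
$$\theta_t^\ell=\xi_t^\ell+\sum_{s<t}\sum_ic^\ell_{t,s,i}V^\ell(\theta_s,x_i). \tag{7}$$

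**Proposition B.5.** For every $A$ there are $\mathcal T$ and $\tau\le\kappa/8$ such that the following hold for large $m$ and all controls.

1. Every program vector $v(\theta_T,\cdot)$ has an expansion (6) with leading term $v(\xi_T,\cdot)$.
2. If $\mathcal G(\mathcal T,\tau)\ne\emptyset$, then $\|V(\theta_t,x_i)-V(\xi_t,x_i)\|\le\rho^{-1/2}\|\theta_t-\xi_t\|$ for all $t,i$.

*Proof.* Let $\theta^{[0]}=\xi$, and obtain $\theta^{[k+1]}$ by inserting $\theta^{[k]}$ into the right side of (7).

*Step 1: each Picard iterate is expandable.* Fix $k$. Consider the program vectors at $(\theta_t^{[k]},x')$, over all controls, all $t$ and all $x'\in\{x_1,\dots,x_n,x\}$. We claim that they form an expandable family, whose leading terms are their values at $\xi_t$.

For $k=0$ they are instances. For $k+1$, use induction along the program. By (4), a matrix step has the form
$$m^{-1/2}W(\theta_t^{[k+1]})\,v=m^{-1/2}W(\xi_t)\,v+\sum c\;v'\odot\big(\overline{v''\odot v}\,\mathbf 1\big).$$
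Here $v',v''$ are program vectors at points $(\theta_s^{[k]},x_i)$, and $\sum|c|=O(\rho)$. So Lemma B.4 applies. Transposes, input matrices and vector blocks are handled in the same way. The remaining operations are covered by Lemma B.4(a).

*Step 2: the iterates contract.* Choose a constant $K$ with $\varepsilon:=\sqrt m\,\rho^{K/2}\le m^{-A-1}$. Take $\mathcal T,\tau$ that serve all $k\le K$ with accuracy $m^{-A-1}$. Decrease $\tau$ until
$$N:=(4m^\tau)^{C_0}=o(\rho^{-1/2}).$$
In particular, $\tau\le\kappa/8$ and $N\le m^{1/4}$.

Let $x\in\mathcal G(\mathcal T,\tau)$. By (6), the program vectors of these iterates have sup norm at most $2m^\tau$. Their hidden matrices therefore satisfy $\|W\|_{\rm op}/\sqrt m\le m^\tau+O(\rho m^{2\tau})$. Thus
$$M(\theta_t^{[k]},x')\le2m^\tau\qquad\text{for all }k\le K,\ t\le T,\ x'\in\{x_1,\dots,x_n,x\}.$$

Put $d_k=\max_t\|\theta_t^{[k+1]}-\theta_t^{[k]}\|$. Then $d_0=O(\rho m^{2\tau}\sqrt m)\le\sqrt m$. For $1\le k\le K$, Lemma B.2(a) gives $d_k\le L\rho N\,d_{k-1}\le\sqrt\rho\,d_{k-1}$. Hence $d_K\le\varepsilon$.

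*Step 3: comparison with the true trajectory.* We show by induction on $t$ that $\|\theta_t-\theta_t^{[K]}\|\le2\varepsilon$. Suppose this holds for all $s<t$. Since $2\varepsilon\le1/N$, Lemma B.2(b) gives $M(\theta_s,x')\le4m^\tau$. By Lemma B.2(a),
$$\|\theta_t-\theta_t^{[K]}\|\le\|\theta_t-\theta_t^{[K+1]}\|+d_K\le2L\rho N\varepsilon+\varepsilon\le2\varepsilon .$$

It follows that $M(\theta_t,x')\le4m^\tau$ for all $t$, and Lemma B.2(a) gives the second assertion. It also shows that program vectors at $\theta_T$ and $\theta_T^{[K]}$ differ by at most $2N\varepsilon=o(m^{-A})$. This proves the first assertion. ∎

#### B.2.3 DP-SGD is a controlled trajectory

Apply Proposition B.5 with $A+B$ in place of $A$. Let $\mathcal G=\mathcal G(\mathcal T,\tau)$ if every batch has at most $qn\log m$ examples, and let $\mathcal G=\emptyset$ otherwise. Let $\mathcal H$ be spanned by the functions $x\mapsto\overline{\psi(x)}$ on $\mathcal G$, for $\psi\in\Psi(\mathcal T)$. Its dimension is at most $m^D$ for a constant $D$.

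Since $qn\ge1$, Chernoff's bound shows that some batch is too large with probability $m^{-\omega(1)}$. Lemma B.3 and a union bound then give item 1 of the theorem.

For item 2, assume $\mathcal G\ne\emptyset$ and $\mathcal F\le m^{-\kappa}=\rho^2$. Each clipped gradient equals $\gamma_{s,i}\lambda V(\theta_s,x_i)$ for a scalar with $|\gamma_{s,i}|\,\|\lambda V(\theta_s,x_i)\|\le1$. So the run satisfies (7) with
$$c^\ell_{t,s,i}=-\eta^\ell_{t,s}\,\lambda_\ell\,\gamma_{s,i}\,\mathbb 1[i\in S_s].$$
Condition 3.1(2) implies $\sigma^2\sum_s(\eta^\ell_{t,s})^2\le B$. By Cauchy–Schwarz,
$$\sum_{s<t}|\eta^\ell_{t,s}|\,|S_s|\le R:=\sqrt B\,n\mu\log m=o\big(\rho\sqrt{m_{\rm eff}}\big).$$
In particular, $\|\theta_t-\xi_t\|\le LR$ for all $t$.

We claim that $\|\lambda V(\theta_t,x_i)\|\ge\frac12\sqrt{m_{\rm eff}}$ for all $t,i$. Suppose this holds before time $t$. Then for every $t'\le t$,
$$\sum_{s,i}|c^\ell_{t',s,i}|\le2R/\sqrt{m_{\rm eff}}\le\rho .$$
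Setting the coefficients with $t'>t$ to zero therefore gives a control, whose trajectory agrees with the run through time $t$. By Proposition B.5(2),
$$\|V(\theta_t,x_i)-V(\xi_t,x_i)\|\le\rho^{-1/2}LR\le\tfrac12\sqrt{m_{\rm eff}}.$$
This proves the claim at time $t$.

The whole array $c$ is thus a control. Average the expansion of the output vector and multiply by $\Lambda$. This gives an element of $\mathcal H$ within $m^{-A}$ of $f$ on $\mathcal G$. Finally, (6) gives
$$\|v(\theta_T,x)-v(\xi_T,x)\|_\infty\le C\rho m^\tau+m^{-A}\le m^{-\kappa/4}. \qquad∎$$

### B.3 Proof of Theorem 3.5

First remove the clipping but keep the noise. The noise network is $\xi_t=\theta_0-\zeta\sum_{s<t}Z_s$, where
$$\zeta=\frac{\eta C\sigma}{n}=\frac{\eta C\sqrt T}{n\mu}=O(m^{-\kappa/2}).$$
By (4), every program vector along this run is computed in a bounded number of rounds. Each round is a program operation with blocks from $\xi$, or an average over training examples. The loss derivative is the entrywise operation $\mathcal L'(F\mathbf 1,y_i\mathbf 1)$, and $y_i\mathbf 1$ is tame. By Lemma B.3, all vectors in this computation are tame. The same holds for run (2), which is the case $\zeta=0$.

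We show by induction over the rounds that corresponding vectors satisfy $\|v-v^\circ\|\prec\zeta\sqrt m$.

- For type 1, the difference has Gaussian entries of standard deviation $O(\zeta\log m)$.
- Averages preserve the bound.
- Entrywise maps preserve it by the mean value theorem and tameness.
- For a matrix step, the difference is at most
$$m^{-1/2}\|W(\xi_t)-W(\theta_0)\|_{\rm op}\|v\|+m^{-1/2}\|W(\theta_0)\|_{\rm op}\|v-v^\circ\|\prec\zeta\sqrt m .$$

The last step uses only the operator norm of the noise, which is why the parameter count does not appear.

Tameness also gives $|\mathcal L'|\,\|V(\theta_t,x_i)\|\prec\sqrt m$. Hence, with probability $1-m^{-\omega(1)}$, no gradient exceeds $C$, and the clipped and unclipped runs coincide. Markov's inequality now gives the theorem. ∎

### B.4 Proofs of Theorem 3.6 and Proposition 4.2

With probability $1-o(1)$, the training inputs are regular and $\mathcal F\le m^{-\kappa/2}$. Apply Theorem 3.4 with $A=1$ and $\kappa/2$. Extend the functions of $\mathcal H$ by zero outside $\mathcal G$. Then $\mathcal H$ is a subspace of Gaussian $L^2$ that is independent of $u$.

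By Fubini's theorem and Markov's inequality, $\mathcal G$ has Gaussian measure $1-o(1)$ with probability $1-o(1)$. Write $g_u(x)=g(\langle u,x\rangle)$, and let $Q$ be the orthogonal projection onto $\mathcal H$. Since $g$ is bounded,
$$\sqrt{\mathcal L_{\mathcal D}}\ge\|(f-g_u)\mathbb 1_{\mathcal G}\|\ge\|g_u-Qg_u\|-o(1). \tag{8}$$

Fix $k>BD$. Split $g_u=g_u^{\rm lo}+g_u^{\rm hi}$ into Hermite degrees below $k$ and at least $k$. For unit vectors $u,u'$,
$$\mathbb E\big[H_r(\langle u,x\rangle)H_{r'}(\langle u',x\rangle)\big]=\mathbb 1[r=r']\,\langle u,u'\rangle^r. \tag{9}$$
So the operator $\Sigma=\mathbb E_u[g_u^{\rm hi}\otimes g_u^{\rm hi}]$ has squared Hilbert–Schmidt norm
$$\mathbb E_{u,u'}\langle g_u^{\rm hi},g_{u'}^{\rm hi}\rangle^2\le\|g\|^4\,\mathbb E\langle u,u'\rangle^{2k}=O(d^{-k}).$$
Consequently,
$$\mathbb E_u\|Qg_u^{\rm hi}\|^2=\operatorname{tr}(Q\Sigma)=O(m^{D/2}d^{-k/2})=o(1).$$
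With probability $1-o(1)$, then, $\|Qg_u\|\le\|g_u^{\rm lo}\|+o(1)$. By (8), $\mathcal L_{\mathcal D}\ge\|g_u^{\rm hi}\|^2-o(1)$. This proves Theorem 3.6.

For Proposition 4.2, use the addition formula
$$H_r(z_0\cos\vartheta+z_1\sin\vartheta)=\sum_{j=0}^r\binom rj^{1/2}\cos^{r-j}\!\vartheta\,\sin^j\!\vartheta\;H_{r-j}(z_0)H_j(z_1).$$
It gives $g_u=\sum_j\gamma_j(\langle u_0,x\rangle)H_j(\langle w,x\rangle)$, where
$$\|\gamma_j\|^2=\sum_r\hat g_r^2\,\mathbb P[\operatorname{Bin}(r,\sin^2\vartheta)=j].$$
Let $g_u^{\rm hi}$ now consist of the terms with $j\ge k$. Then $|\langle g_u^{\rm hi},g_{u'}^{\rm hi}\rangle|\le\|g\|^2|\langle w,w'\rangle|^k$, and $\mathcal H$ is independent of $w$. The same argument applies in dimension $d-1$. ∎

### B.5 Proof of Theorem 3.7

Replacing $(g,u)$ by $(g(-\cdot),-u)$ if necessary, assume $\hat g_1>0$. Initialize $U=0$ and $a_j,b_j\sim\mathcal N(0,1)$, and freeze $b$. Use $\lambda_a=\lambda_U=1$ and the per-example gradient $(F-y_i)\lambda V$. Clip at $C\sqrt m$, for a constant $C$ chosen below. We first analyze the run without clipping. All limits are in probability.

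*First step.* Update only $U$, applying learning rate $d/\hat g_1$ to the noisy average gradient. The initial prediction is a constant $F_0$ independent of the data. With $c_j=a_j\operatorname{sech}^2b_j$, row $j$ becomes
$$\frac{U_j}{\sqrt d}=c_j\hat u-\frac{C\sigma\sqrt{md}}{n\hat g_1}Z_j,
\qquad
\hat u=\frac1{n\hat g_1}\sum_i(y_i-F_0)x_i .$$
We have $\mathbb E\hat u=u$ and $\mathbb E\|\hat u-u\|^2=O(d/n)$. The noise term has mean squared norm $O(md^2/(n\mu)^2)$. Thus $\frac1m\sum_j\|U_j/\sqrt d-c_ju\|^2\to0$.

Put $z=\langle u,x\rangle$, let $\pi_j$ be the initial pair $(a_j,b_j)$, and let $\varphi(\pi_j,z)=\tanh(c_jz+b_j)$. The squared difference between neuron $j$ and $\varphi(\pi_j,z)$, averaged over $j$ and $x$, tends to zero. This holds on the population. It also holds on the training set, whose sample covariance has bounded operator norm with probability $1-o(1)$.

*Later steps.* Update only $a$, with learning rate $1$. Define an ideal iteration by $A_1(a,b)=a$ and
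$$G_t(z)=\mathbb E_\pi[A_t(\pi)\varphi(\pi,z)],\qquad A_{t+1}(\pi)=A_t(\pi)-\mathbb E_z[(G_t-g)(z)\varphi(\pi,z)].$$
We claim that $\frac1m\sum_j(a_{j,t}-A_t(\pi_j))^2\to0$ for each fixed $t\ge1$. This is exact at $t=1$.

Suppose it holds at $t$. By Cauchy–Schwarz, $F(\theta_t,x)$ may be replaced by $\frac1m\sum_jA_t(\pi_j)\varphi(\pi_j,z)$. This has mean $G_t(z)$ and variance $O(1/m)$. So $F(\theta_t,\cdot)-G_t\to0$ in mean square, on both the population and the training set.

The gradient for $a_j$ may then be replaced by $\frac1n\sum_i(G_t-g)(z_i)\varphi(\pi_j,z_i)$. This has the ideal gradient as its mean, and variance $O(1/n)$. The added noise has variance $O(m/(n\mu)^2)\to0$. The claim follows at $t+1$.

*Convergence.* We have $G_{t+1}-g=(I-\mathcal K)(G_t-g)$, where $\mathcal K$ is the operator on Gaussian $L^2$ with kernel $\mathbb E_\pi[\varphi(\pi,z)\varphi(\pi,z')]$. It satisfies $0\preceq\mathcal K\preceq I$.

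It is also injective. If $\mathcal K\psi=0$, then $\mathbb E[\psi(z)\tanh(cz+b)]=0$ for all $c,b$, by continuity and because $(c_j,b_j)$ has full support. Let $c\to\infty$ with $b=-cz_0$. Then $\mathbb E[\psi(z)\operatorname{sign}(z-z_0)]=0$ for every $z_0$, so $\psi=0$. By the spectral theorem, $\|G_T-g\|^2\le\alpha/2$ for some $T=T(g,\alpha)$.

*Clipping and the conditions.* With probability $1-o(1)$, all $\|x_i\|\le2\sqrt d$ and $\|a_t\|^2/m\le1+\max_{s\le T}\mathbb EA_s^2$ for all $t\le T$. Every per-example gradient then has norm at most
$$\big(\|a_t\|/\sqrt m+\|g\|_\infty\big)\sqrt{m+4\|a_t\|^2}\le C\sqrt m,$$
for a constant $C$ determined by $g$ and the ideal iteration alone. So clipping is never active.

The entries of $\xi_t$ have second moment at most $1+o(1)$, which gives Condition 3.1. The frozen biases give Assumption 3.3, as in Section 3.1. ∎

### B.6 Proof of Theorem 4.1

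*Part 1.* Write $N=n_\nu$ and project all weights onto $E_\nu$. The other group's gradients vanish under this projection. Write $w_{j,t}=\xi_{j,t}+\Delta_{j,t}$. Let $s_t$ be the standard deviation of an entry of $\xi_t$, and let $\eta_t=(|\eta_{t,s}|)_s$. Then $\sigma\|\eta_t\|\le s_t$.

Let $X$ have the group's normalized inputs $x_i/\|x_i\|$ as columns. Let $J\in\{0,1\}^{N\times T}$ record which batches contain them. With probability $1-o(1)$:

- $\|X\|_{\rm op}\le6\sqrt{N/d}$, by Gaussian matrix and norm concentration.
- $\|J\|_{\rm op}\le2q\sqrt{NT}$, because the row sums are at most $2qT$ and the column sums are at most $2qN$.
- For all $t,i$, at least $m/4$ neurons have $\langle\xi_{j,t},x_i\rangle\ge s_t\|x_i\|/2$, because $\mathbb P[\mathcal N(0,1)\ge1/2]>0.3$.

We show by induction that $\|\Delta_{j,t}\|\le s_t/2$ for all $j$. If this holds before time $t$, then at least $m/4$ neurons were active on each of the group's inputs at each earlier step.

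Active neurons receive gradients of equal norm, so after clipping each has norm at most $2/\sqrt m$. Hence $\Delta_{j,t}=Xz$ for a vector $z$ with $|z|\le2J\eta_t/\sqrt m$ entrywise. Therefore
$$\|\Delta_{j,t}\|\le6\sqrt{N/d}\cdot\frac2{\sqrt m}\cdot2q\sqrt{NT}\cdot\frac{s_t}\sigma=\frac{24N\mu}{\sqrt{md}}\,s_t\le\frac{s_t}2 .$$

If $s_T=0$, the network vanishes on $E_\nu$ and its loss is $1/2$. Otherwise the vectors $\zeta_j=\xi_{j,T}/s_T$ are independent standard Gaussians. With probability $1-o(1)$, for all $j\ne j'$,
$$\sqrt d/2\le\|\zeta_j\|\le2\sqrt d,\qquad|\langle\zeta_j,\zeta_{j'}\rangle|\le\sqrt d\log m,\qquad|\langle\zeta_j,u_\nu\rangle|\le\log m .$$
Since $\|w_{j,T}/s_T-\zeta_j\|\le1/2$, the unit vectors $u_\nu$ and $\hat w_j=w_{j,T}/\|w_{j,T}\|$ have pairwise inner products at most $d^{-1/3}$ in absolute value.

Fix an even $k>3B$. By (9) and Gershgorin's theorem, the $m+1$ functions $H_k(\langle u_\nu,x\rangle)$ and $H_k(\langle\hat w_j,x\rangle)$ have a Gram matrix whose least eigenvalue is at least $1-md^{-k/3}\ge1/2$.

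For any output weights, the degree-$k$ part of $y-f$ is a linear combination of these functions. Its coefficient on the first is the $k$th Hermite coefficient $r_k$ of ReLU, which is nonzero for even $k$. The loss is therefore at least $r_k^2/2$.

*Part 2.* Let $I$ be the set of groups meeting the stated requirements, and let $N=\min_{\nu\in I}n_\nu$. Give an example of group $\nu\in I$ weight $N/n_\nu$, and give the other examples weight zero. Start all neurons at zero.

A weighted example contributes $-(N/n_\nu)y_ix_i$ to the scaled gradient of each neuron. With probability $1-o(1)$, every per-example gradient has total norm at most $C=2\sqrt{md}\log m$. Clip at $C$, and apply step size $2/N$ to the noisy sum. On that event, the projection of neuron $j$ onto $E_\nu$ is
$$w_j=\frac2{n_\nu}\sum_{i\in\text{group }\nu}y_ix_i-\frac{2C\sigma}NZ_j .$$
Since $\mathbb E[2yx]=u_\nu$, the mean squared distance of the right side from $u_\nu$ is
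$$O\!\left(\frac d{n_\nu}+\frac{md^2\log^2m}{(N\mu)^2}\right)=o(1).$$
ReLU is $1$-Lipschitz, so the test loss on group $\nu$ is at most $\frac1m\sum_j\|w_j-u_\nu\|^2$. This tends to zero in probability. ∎
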